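# The denoising loss of a diffusion model determines the best stable autoencoder on most of the data, up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are used to estimate intrinsic dimension, largely in order to choose the latent dimension of other models. We prove a two-sided theorem that connects these quantities for every distribution of bounded support. Plot the denoising loss at a data point against the logarithm of the noise level, and take the largest signed area above the height $m$ over an interval of noise levels. Divided by $m$, this area gives the logarithm of the best condition number (the product of the Lipschitz constants) of an autoencoder with exactly $m$ latent coordinates. The statement holds outside a prescribed fraction $\delta$ of the data. It loses factors in condition number and accuracy that are polynomial in $1/\delta$, polylogarithmic in the resolution and the condition number, and independent of both the ambient and the latent dimension. The existence half holds for any score model. The impossibility half requires an excess score matching loss of order at most $\delta m$. We also show that a logarithmic loss in condition number is unavoidable. The proof rests on a new nonlinear dimension reduction theorem: up to the same factors and exceptional mass, volume is the only obstruction to stable compression of Euclidean data.

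## 1 Introduction

Autoencoders and other latent variable models require a latent dimension to be fixed before training. The manifold hypothesis suggests using the dimension of the data manifold, and Stanczuk, Batzolis, Deveney and Schönlieb [1] showed how to read this dimension from a diffusion model. On MNIST, where no manifold is known, they tested their estimate against autoencoders of different widths. The estimate fell at the elbow of the reconstruction error curve.

Their theory concerns smooth manifolds in the limit of vanishing noise, and it does not account for this agreement. Real data can have a dimension that varies with the point and with the scale. Moreover, an unconstrained autoencoder can compress almost all of any bounded distribution into one coordinate, by decoding along a space-filling curve. Latent dimension becomes meaningful only when the encoder and the decoder have to be stable.

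In this work we determine the trade-off between latent dimension, accuracy and stability, up to polylogarithmic factors and a small exceptional fraction of the data. Let $k(x,\sigma)$ be the noise prediction loss at the point $x$ and the noise level $\sigma$. For data of diameter $R$, the best condition number $\kappa$ of an autoencoder with $m$ latent coordinates and accuracy $\varepsilon$ obeys the *area law*

$$\log\kappa\ \approx\ \sup_{\varepsilon/\sqrt m\,\le\,\sigma_1\le\sigma_2\,\le\, R/\sqrt m}\ \int_{\sigma_1}^{\sigma_2}\Big(\frac{k(x,\sigma)}m-1\Big)\frac{d\sigma}{\sigma},$$

where the right side is taken at a high quantile over $x$. Theorem 5.1 gives the precise statement. The only assumption on the data is boundedness. The upper bound on $\kappa$ holds for an arbitrary network, and the lower bound degrades explicitly with its training error.

The main difficulty is to use exactly $m$ coordinates without losing a factor that grows with $m$. Wasting a fixed fraction of the coordinates would change $\kappa$ by a power of $R/\varepsilon$. Cutting the data into separated cells avoids this waste but costs a power of the dimension. We avoid both losses by giving each point a Lipschitz digit expansion in which almost all digits are integers.

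## 2 Related Work

After [1], several authors justified diffusion-based dimension estimators on manifolds and stratified spaces [2, 3, 4]. Yeats et al. [5] proposed the pointwise denoising loss itself as an estimator. The small-noise limit of its average is the MMSE dimension of Wu and Verdú [6], who also related information dimension to stable analog compression of long i.i.d. sequences [7].

For autoencoders, Kvalheim and Sontag [8] showed that $k$ latent coordinates suffice for a $k$-manifold after removing a small set, without quantitative control of stability. The closest quantitative work is that of Cohen, DeVore, Petrova and Wojtaszczyk [9]. They prove entropy lower bounds for Lipschitz autoencoders, and they construct autoencoders with bounded condition number whose latent dimension is proportional to the metric entropy. For $k$-dimensional data this is of order $k\log(R/\varepsilon)$. Their construction is the first step of ours.

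Metric embedding theorems reach a target dimension proportional to the doubling dimension, for instance for nearest neighbour queries [10] or for snowflaked distances [11]. Generic projections have almost everywhere regular inverses when the target dimension exceeds a suitable fractal dimension [12]. These results need more coordinates than the data has dimensions. For a prescribed, fixed target dimension, the volume lower bound is tight up to polylogarithmic factors for ultrametrics [13, 14]. For general sets it fails polynomially if no point may be removed [15].

Our argument for small $m$ follows [13, 14] in spirit, combined with padded random partitions [16]. The Brunn–Minkowski argument for Proposition 7.1 is adapted from [13]. For large $m$ we borrow the idea of superposition coding [17]. We are not aware of an earlier two-sided result for every latent dimension with dimension-free losses, whether stated through diffusion models or through covering numbers.

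## 3 Background: Diffusion models and stable autoencoders

Let $\mu$ be a probability measure on $\mathbb R^d$ whose support has diameter at most $R$. Let $X\sim\mu$, let $Z$ be an independent standard Gaussian vector, and let $p_\sigma$ be the density of $X+\sigma Z$. A *score model* is any Borel function $s_\theta(y,\sigma)$ with values in $\mathbb R^d$. Training aims to make it close to $\nabla\log p_\sigma(y)$.

Fix an integer $m\ge1$ and an accuracy $0<\varepsilon\le R$. We use only the noise levels in

$$\mathcal W=[\varepsilon/\sqrt m,\ R/\sqrt m].$$

The excess score matching loss on this window, with likelihood weighting, is

$$\mathcal E=\int_{\mathcal W}\mathbb E\,\big|s_\theta(X+\sigma Z,\sigma)-\nabla\log p_\sigma(X+\sigma Z)\big|^2\,\sigma\,d\sigma .$$

An *autoencoder* with latent dimension $m$ is a pair of Lipschitz maps $f:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^d$. Its *error* at $x$ is $|g(f(x))-x|$. Its *condition number* is $\mathrm{Lip}(f)\,\mathrm{Lip}(g)$, which is unchanged by rescaling the latent space.

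All norms are Euclidean unless stated otherwise. A set is *$r$-separated* if its distinct points are at distance at least $r$. The letters $C,c$ denote positive universal constants that may change between lines.

## 4 Proposed Method: The excess area

Define the *dimension profile* of the model at $x$ by

$$k_\theta(x,\sigma)=\mathbb E\,\big|Z+\sigma s_\theta(x+\sigma Z,\sigma)\big|^2 .$$

It uses the same network evaluations as the score matrix of [1]. To see why it measures dimension, consider a uniform density on a $k$-plane. The exact score cancels the normal part of $Z$ and leaves the tangential part, so the profile equals $k$.

For a candidate latent dimension $m$, define the *excess area*

$$A_\theta(x)=\sup_{[\sigma_1,\sigma_2]\subseteq\mathcal W}\ \int_{\sigma_1}^{\sigma_2}\Big(\frac{k_\theta(x,\sigma)}m-1\Big)\frac{d\sigma}\sigma\ \in[0,\infty].$$

On a logarithmic grid of noise levels, this is a maximum subarray sum. It vanishes when the profile never exceeds $m$. We use $e^{A_\theta(x)}$ as the estimate of the condition number needed to reconstruct $x$.

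## 5 Theoretical Analysis

We begin with a volume heuristic. Resolving the data from scale $\sigma_2$ down to scale $\sigma_1$ distinguishes about $\exp\int_{\sigma_1}^{\sigma_2}k_\theta\,d\sigma/\sigma$ possibilities. An autoencoder with condition number $\kappa$ has room for about $(\kappa\sigma_2/\sigma_1)^m$ of them. Comparing the two suggests $\log\kappa\gtrsim A_\theta$. The main theorem proves this bound and shows that it is attained.

**Theorem 5.1 (Area law).** *Let $\mu$ have support of diameter at most $R$. Let $m\ge1$, $0<\varepsilon\le R$, $\kappa\ge1$ and $0<\delta\le1/2$, and put $\Lambda=2+\log(\kappa R/\varepsilon)$.*

*(a) For every score model there is an autoencoder with latent dimension $m$ and condition number at most $\Gamma\kappa$ such that*

$$\mu\big\{x:\ A_\theta(x)\le\log\kappa,\quad |g(f(x))-x|>\Gamma\varepsilon\big\}\le\delta .$$

*Here $\Gamma=(\Lambda/\delta)^C$. If $m\ge\Lambda^C\log(1/\delta)$, one may take $\Gamma=\Lambda^C$.*

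*(b) For every score model with $\mathcal E<\infty$, and every autoencoder with latent dimension $m$ and condition number at most $\kappa$,*

$$\mu\Big\{x:\ |g(f(x))-x|\le\varepsilon,\quad A_\theta(x)>\log\kappa+C\log\Lambda+\frac2m\Big(\log\frac1\delta+\frac{\mathcal E}\delta\Big)\Big\}\le\delta .$$

By part (a), any network with a small denoising loss certifies that a stable autoencoder exists. By part (b), a well trained network detects every stable autoencoder. In particular, the profile locates an elbow.

**Corollary 5.2.** *In the setting of Theorem 5.1:*

*(i) Suppose that $k_\theta(x,\cdot)\le m$ on $\mathcal W$ for all $x$ outside a set of mass $\delta$. Put $\Gamma=\big((2+\log(R/\varepsilon))/\delta\big)^C$. Then some autoencoder with latent dimension $m$ and condition number at most $\Gamma$ has error at most $\Gamma\varepsilon$ outside a set of mass $2\delta$.*

*(ii) Suppose that $\mathcal E\le\delta m$. Suppose also that each $x$ in a set of mass greater than $2\delta$ has $k_\theta(x,\cdot)\ge k>m$ on some interval $[\sigma_x,H\sigma_x]\subseteq\mathcal W$. If an autoencoder with latent dimension $m$ and condition number at most $\kappa$ has error at most $\varepsilon$ outside a set of mass $\delta$, then*

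$$\kappa\,(\Lambda/\delta)^C\ge H^{k/m-1}.$$

Part (i) asks $m$ to dominate the profile at nearly every point. This gives an operational reason to aggregate pointwise estimates by a maximum or a high quantile, as was done empirically in [1].

The geometric core of the proof does not involve diffusion models.

**Theorem 5.3 (Compression at the volume bound).** *Let $m\ge1$, $\Lambda\ge2$, $1\le\kappa\le e^\Lambda$ and $0<\delta\le1/2$. Let $\Omega\subset\mathbb R^d$ be a Borel set of diameter at most $e^\Lambda$. Suppose that, for all $1\le r\le\rho$, every $r$-separated set $P\subseteq\Omega$ of diameter at most $\rho$ satisfies*

$$|P|\le(\kappa\rho/r)^m. \tag{1}$$

*Let $\nu$ be a Borel measure on $\Omega$ of mass at most one. Then some autoencoder with latent dimension $m$ and condition number at most $\Gamma\kappa$ has error at most $\Gamma$ outside a set of $\nu$-mass $\delta$. Here $\Gamma=(\Lambda/\delta)^C$, and one may take $\Gamma=\Lambda^C$ if $m\ge\Lambda^C\log(1/\delta)$.*

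Conversely, if an autoencoder with condition number $\kappa$ has error at most $1/4$ on $\Omega$, then comparing volumes in $\mathbb R^m$ gives (1) with $5\kappa$ in place of $\kappa$.

All three statements are proved in Appendix B.

## 6 Limitations

The theorems concern the existence of autoencoders. They do not bound network size, and they do not show that training finds the maps. The exponent $C$ is large and has not been optimized, so the bounds are not numerical predictions at the resolution of MNIST.

We control the error outside an exceptional set, which is weaker than controlling the mean squared error. The next section shows that the condition number must lose at least one power of $\Lambda$ in general, and a power of $1/\delta$ when $m=1$. We do not determine the optimal exponents, or how much of the loss in accuracy is necessary.

## 7 Examples

**A tree of dimension $m$.** Data contained in an $m$-plane can be encoded with condition number one. A hierarchical distribution with the same volume growth needs a logarithmic factor more.

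**Proposition 7.1.** *For every $m\ge1$ and every even $J>64$ there is a distribution with $R=1$ that has the following properties at $\varepsilon=2^{-J}$. The exact score has excess area at most $C$ at every data point. Every autoencoder with latent dimension $m$ and error at most $\sqrt\varepsilon/4$ on half of the mass has condition number at least $J/64$.*

The proof is in Appendix B.

**The circle.** Let $\mu$ be uniform on the unit circle and let $m=1$. The volume bound (1) holds at all scales with $\kappa=C$. Any continuous encoder gives the same code to some antipodal pair. If the error is at most $1/4$ outside mass $\delta\le1/100$, then each point of that pair lies within $2\pi\delta$ of a point with error at most $1/4$. The condition number is therefore at least $1/(4\pi\delta)$.

## 8 Conclusions and further directions

For bounded data and an accurate score model, the denoising loss across noise levels determines which fraction of the data can be stably reconstructed from $m$ coordinates, up to the losses in Theorem 5.1. This gives diffusion-based dimension estimates an operational meaning that needs no manifold. Two natural next questions are the optimal power of $\Lambda$, and whether autoencoders attaining the area law can be evaluated with polynomially many calls to the score.

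## Appendix A. Extended background

Let $\pi$ be a compactly supported probability measure. Take $X\sim\pi$ and $Y_\sigma=X+\sigma Z$, and write

$$\hat x_\pi(y,\sigma)=\mathbb E[X\mid Y_\sigma=y],\qquad \mathrm{mmse}_\pi(\sigma)=\mathbb E|X-\hat x_\pi(Y_\sigma,\sigma)|^2,\qquad I_\pi(\sigma)=I(X;Y_\sigma).$$

The model's denoiser is $\hat x_\theta(y,\sigma)=y+\sigma^2s_\theta(y,\sigma)$. Thus $\sigma^2k_\theta(x,\sigma)$ is its mean squared error at $x$. We use the following standard facts.

**(F1) I-MMSE [18].** We have $I_\pi(\sigma)=\int_\sigma^\infty\mathrm{mmse}_\pi(t)\,t^{-3}dt$, and $\mathrm{mmse}_\pi$ is nondecreasing.

**(F2) Mismatched estimation [19].** For compactly supported $\pi$ and $\mu$,

$$\int_\sigma^\infty\mathbb E_\pi|\hat x_\mu(Y_t,t)-\hat x_\pi(Y_t,t)|^2\,t^{-3}dt\le \mathrm{KL}(\pi\|\mu).$$

**(F3) Gaussian maximum entropy.** Let $V\in\mathbb R^p$, and let $W$ be standard Gaussian and independent of $(V,Y)$. If $\mathbb E|V-v(Y)|^2\le a$ for some function $v$, then

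$$I(V;V+\gamma W\mid Y)\le\frac p2\log\Big(1+\frac a{p\gamma^2}\Big)\le\frac a{2\gamma^2}.$$

**(F4) Cutoff rate [20].** For independent $X,X'\sim\pi$,

$$I_\pi(\sigma)\ge-\log\mathbb E\exp\big(-|X-X'|^2/(8\sigma^2)\big).$$

**(F5) Johnson–Lindenstrauss [21].** Any $N$ Euclidean points can be mapped into $\mathbb R^n$, for $n\ge C\log(2N)$, with all distances multiplied by factors in $[1,2]$.

**(F6) Kirszbraun [22].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

## Appendix B. Proofs

We first prove Theorem 5.3 and then connect it to the score.

### B.1 Reduction of Theorem 5.3 to a coarse embedding

By enlarging $C$, we may assume that $\Lambda$ exceeds a large universal constant. We may also allow exceptional mass $5\delta$ in place of $\delta$.

It suffices to find a Borel set $G'\subseteq\Omega$ with $\nu(\Omega\setminus G')\le5\delta$ and a map $h:G'\to\mathbb R^m$ such that, for $x,y\in G'$,

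$$|x-y|\le\Gamma|h(x)-h(y)|+\Gamma,\qquad |h(x)-h(y)|\le\Gamma\kappa|x-y|+\Gamma. \tag{2}$$

To see this, let $P$ be a maximal $\kappa^{-1}$-separated subset of $G'$. The map $h$ is $2\Gamma\kappa$-Lipschitz on $P$. Extend it from $P$ to an encoder $f$ by (F6). Choose $P'\subseteq P$ that $h$ maps bijectively onto a maximal $1$-separated subset of $h(P)$. The inverse map $h(P')\to P'$ is $2\Gamma$-Lipschitz. Extend it to a decoder $g$.

Given $x\in G'$, choose $p\in P$ and $p'\in P'$ with $|x-p|\le1/\kappa$ and $|h(p)-h(p')|\le1$. Then $|f(x)-h(p')|\le2\Gamma+1$ and $|p-p'|\le2\Gamma$. So the error at $x$ is at most $9\Gamma^2$, and the condition number is at most $4\Gamma^2\kappa$. These bounds have the required form.

### B.2 Soft digits

By (1), a maximal $1$-separated subset of $\Omega$ has at most $e^{2m\Lambda}$ points. Apply (F5) to it and extend by (F6). This gives a $2$-Lipschitz map $F:\mathbb R^d\to\mathbb R^n$, with $m\le n\le Cm\Lambda$, such that

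$$|F(x)-F(y)|\ge|x-y|-6\qquad(x,y\in\Omega).$$

Put $J=\lceil2\Lambda\rceil$ and $\eta=1/\Lambda$. We choose three more parameters according to the size of $m$.

| Case | Condition | $u$ | $w$ | $\lambda$ |
|---|---|---|---|---|
| small | $m<\Lambda^4\log(1/\delta)$ | $0$ | $1/3$ | $nJ/\delta$ |
| large | $m\ge\Lambda^4\log(1/\delta)$ | $m/\Lambda^3$ | $\sqrt u$ | $2nJ/u$ |

Set

$$T=8\lambda\sqrt n/w,\qquad r_j=2^{J-j}T\quad(0\le j\le J),\qquad M=\lceil J\kappa r_0\rceil .$$

In both cases $2w\le\sqrt n$, $T\ge16$ and $r_0\ge e^\Lambda$. In the small case, $m$ and $T$ are at most $(\Lambda/\delta)^C$. In the large case the powers of $m$ cancel, so $T\le C\Lambda^7$ and $\log M\le C\Lambda$.

Define a staircase by $\psi(t+1)=\psi(t)+1$ and

$$\psi(t)=M^{-1}\big\lceil M\min(\lambda t,1)\big\rceil\qquad(0\le t<1).$$

It satisfies $0\le\psi(t)-t\le1$ and $|\psi(t)-\psi(t')|\le\lambda|t-t'|+1/M$. Its value is an integer unless the fractional part of $t$ lies in $(0,1/\lambda)$.

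Take independent uniform shifts $b_1,\dots,b_J\in[0,1]^n$. Applying $\psi$ coordinatewise, set

$$q_j(x)=\psi\big(\sqrt n\,F(x)/r_j+b_j\big),\qquad Q_j=(q_1,\dots,q_j),\qquad D_j(x,y)=|Q_j(x)-Q_j(y)|.$$

The string $Q_0$ is empty, and $D_0=0$. Let $G$ be the set of $x\in\Omega$ for which $Q_J(x)$ has at most $u$ non-integer entries.

**Lemma B.1.** *The shifts can be fixed so that $\nu(\Omega\setminus G)\le\delta$. Moreover, the following hold for $x,y\in G$ and $0\le j\le l\le J$.*

1. *$D_j(x,y)\le\frac{wT}{2r_j}\big(|x-y|+1/\kappa\big)$. In particular, $|x-y|\le r_j/T$ implies $D_j(x,y)\le w$.*
2. *If $D_j(x,y)\le2w$, then $|x-y|\le3r_j$.*
3. *On $\{y\in G:D_j(x,y)\le2w\}$, the map $Q_j$ takes at most $e^{\eta m}$ values.*
4. *On $\{y\in G:|x-y|\le6r_j\}$, the map $Q_l$ takes at most $(12e\,\kappa T\,r_j/r_l)^m$ values.*

*Proof.* For fixed $x$, the $nJ$ entries of $Q_J(x)$ are independent, and each is non-integer with probability at most $1/\lambda$. In the small case, a union bound gives $\mathbb P(x\notin G)\le\delta$. In the large case, Chernoff's bound gives $\mathbb P(x\notin G)\le e^{-u/6}\le\delta$. Fubini's theorem provides the shifts.

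(1) Summing over levels gives

$$D_j(x,y)\le4\lambda\sqrt n\,|x-y|/r_j+J\sqrt n/M .$$

The last term is at most $\sqrt n/(\kappa r_j)$, which gives the inequality. The second assertion follows because $1/\kappa\le1\le r_j/T$.

(2) For $j=0$, use $r_0\ge\operatorname{diam}\Omega$. For $j\ge1$ we have $\sqrt n\,|F(x)-F(y)|/r_j\le2w+\sqrt n\le2\sqrt n$. Hence $|x-y|\le2r_j+6\le3r_j$.

(3) In the small case all entries are integers and $2w<1$, so there is a single value.

In the large case put $N=nJ$. The integer vector $\lfloor Q_j(y)\rfloor-\lfloor Q_j(x)\rfloor$ has Euclidean norm at most $2w+2\sqrt u=4\sqrt u$. Its $\ell^1$ norm is therefore at most $16u$, and there are at most $(CN/u)^{16u}$ such vectors. The positions and values of the nonzero fractional parts of $Q_j(y)$ can be chosen in at most $(eNM/u)^u$ ways. Since $N/u\le C\Lambda^5$ and $\log M\le C\Lambda$, the logarithm of the total is at most $Cu\Lambda\le\eta m$.

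(4) Take a maximal $(r_l/T)$-separated subset of the set in question. By the volume bound (1), it has at most $(12\kappa Tr_j/r_l)^m$ points. By parts 1 and 3, each of these points accounts for at most $e^{\eta m}$ values of $Q_l$. ∎

From now on the shifts are fixed. The finite sets $V_j=Q_j(G)$ form the levels of a tree. The parent $\zeta^-$ of $\zeta\in V_j$ is obtained by deleting the last block. We may assume that $G$ is nonempty.

### B.3 The simpler case: small latent dimension

Here factors polynomial in $m$ are affordable. We lay the tree out on a line and then fold the line into $\mathbb R^m$.

Give a node $\zeta\in V_j$ the weight $r_j^m$ plus the sum of the weights of its children. By Lemma B.1(2, 4), this weight is at most $(\kappa_1r_j)^m$, where $\kappa_1=12e(J+1)\kappa T$. Assign to each node an interval whose length is its weight. Place the intervals of its children consecutively inside it, leaving a margin $r_j^m/2$ at each end. Let the root interval start at zero, and let $t(x)$ be the midpoint of the interval of $Q_J(x)$. Then

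$$Q_j(x)=Q_j(y)\ \Rightarrow\ |t(x)-t(y)|\le(\kappa_1r_j)^m,\qquad Q_j(x)\ne Q_j(y)\ \Rightarrow\ |t(x)-t(y)|\ge r_j^m .$$

Write $t\ge0$ in base $2^m$ as $\sum_id_i2^{mi}$. Identify each digit with a vector in $\{0,1\}^m$, and set $\varphi(t)=\sum_i2^id_i$. This map sends each half-open grid interval of length $2^{mi}$ into a closed dyadic cube of side $2^i$, and it carries the uniform law to the uniform law. Different intervals of the same length go to cubes with disjoint interiors.

Put $B=8m(J+1)/\delta$. Choose powers of two

$$\ell_j^-\in(r_j/2,\ r_j],\qquad \ell_j^+\in[B\kappa_1r_j,\ 2B\kappa_1r_j).$$

Let $t_0$ be uniform on $[0,(\ell_0^+)^m)$, and set $h(x)=\varphi(t(x)+t_0)$. Remove $x$ if either of the following holds for some $j$:

- The point $t(x)+t_0$ is within $(\kappa_1r_j)^m$ of an endpoint of its grid interval of length $(\ell_j^+)^m$.
- The point $h(x)$ is within $\ell_j^-/B$ of the boundary of its cube of side $\ell_j^-$.

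The probability of removal is at most $(J+1)(2+2m)/B\le\delta$. Fix $t_0$ for which the removed mass is at most $\delta$, and let $G'$ be what remains.

Take $x,y\in G'$. If $Q_J(x)=Q_J(y)$, then $h(x)=h(y)$ and $|x-y|\le3T$. Otherwise, let $j\ge1$ be the first level at which the codes differ. Lemma B.1(1, 2) gives $r_j/T<|x-y|\le6r_j$. Since $x$ was not removed,

$$\frac{r_j}{2B}\le|h(x)-h(y)|\le\sqrt m\,\ell^+_{j-1}\le4\sqrt m\,B\kappa_1r_j .$$

This proves (2) with $\Gamma=(\Lambda/\delta)^C$.

### B.4 Large latent dimension

Now distinct nodes can be very close to each other, so their images have to vary in a Lipschitz way. We give each node a radius, and we place the nodes using smooth Gaussian fields. Each level will cost a factor of only $e^{O(\eta)}$ in radius.

**Radii.** Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Set $a_J=r_J$. For $\zeta\in V_{j-1}$ define

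$$a_{j-1}(\zeta)=e^{10\eta}\Big(r_{j-1}^m+\sum_{\omega\in V_j}\big[\chi(|\zeta-\omega^-|/w)\,a_j(\omega)\big]^m\Big)^{1/m}. \tag{3}$$

**Lemma B.2.** *With $\kappa_2=C\Lambda\kappa T$, we have $r_j\le a_j\le\kappa_2r_j$, and $a_j$ is $(2\kappa_2r_j/w)$-Lipschitz on $V_j$.*

*Proof.* The lower bound is immediate. Define $\bar a_j\ge a_j$ by the same recursion with $\chi$ replaced by the indicator of $[0,2]$. Unrolling the recursion gives

$$\bar a_j(\zeta)^m\le e^{10\eta Jm}\sum_{l=j}^Jr_l^m\,N_l ,$$

where $N_l$ counts the chains $\zeta=\zeta_j,\dots,\zeta_l$ with $\zeta_i\in V_i$ and $|\zeta_i-\zeta_{i+1}^-|\le2w$.

Fix a representative in $G$ for each node. By Lemma B.1(2), the representatives of $\zeta_i$ and $\zeta_{i+1}$ are within $3r_i$ of each other. The representative of $\zeta_l$ is therefore within $6r_j$ of that of $\zeta$. By Lemma B.1(4), there are at most $(12e\kappa Tr_j/r_l)^m$ possible endpoints. Going backwards from an endpoint, Lemma B.1(3) leaves at most $e^{\eta m}$ choices at each step. Hence

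$$\bar a_j(\zeta)^m\le(J+1)\,e^{11\eta Jm}\,(12e\kappa Tr_j)^m .$$

Since $\eta J\le3$, we obtain $\bar a_j\le\kappa_2r_j$.

The right side of (3) is an $\ell^m$ norm, and $\chi$ is $1$-Lipschitz with support in $[0,2]$. The triangle inequality therefore gives

$$|a_j(\zeta)-a_j(\zeta')|\le\frac{|\zeta-\zeta'|}w\big(\bar a_j(\zeta)+\bar a_j(\zeta')\big).\qquad∎$$

**The map.** Write $a_j(x)=a_j(Q_j(x))$. By (3), $a_{j-1}(x)\ge e^{10\eta}a_j(x)$. So for $1\le j\le J$,

$$\beta_j(x):=\big(a_{j-1}(x)^2-a_j(x)^2\big)^{1/2}\ge\sqrt\eta\,a_{j-1}(x).$$

Dividing $\beta_j(x)^2-\beta_j(y)^2$ by $\beta_j(x)+\beta_j(y)$ and using Lemma B.2, we get

$$|\beta_j(x)-\beta_j(y)|\le\eta^{-1/2}\big(|a_{j-1}(x)-a_{j-1}(y)|+|a_j(x)-a_j(y)|\big)\le\frac{6\sqrt\Lambda\,\kappa_2r_j}{w}\,D_j(x,y). \tag{4}$$

Add a last level by setting $Q_{J+1}=Q_J$, $V_{J+1}=V_J$ and $\beta_{J+1}=r_J$.

Let $\xi_j:V_j\to\mathbb R^m$, for $1\le j\le J+1$, be independent centred Gaussian fields. Each has independent coordinates, with covariance given by the Gaussian kernel

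$$m^{-1}\eta^{\,|\zeta-\zeta'|^2/w^2}.$$

Define

$$h_j(x)=\sum_{i=1}^j\beta_i(x)\,\xi_i(Q_i(x)),\qquad h=h_{J+1}.$$

The partial sum $h_j(x)$ depends on $x$ only through $Q_j(x)$, so we also write $h_j(\zeta)$ for $\zeta\in V_j$. The variances telescope, which gives

$$h(x)-h_j(x)\sim\mathcal N\big(0,\ a_j(x)^2I/m\big)\qquad(0\le j\le J). \tag{5}$$

**Upper bound on distances.** The vector $h(x)-h(y)$ is a centred isotropic Gaussian. We also have

$$\mathbb E|\xi_j(\zeta)-\xi_j(\zeta')|^2\le2\log(\Lambda)\,|\zeta-\zeta'|^2/w^2 .$$

Combining this with (4), Lemma B.2 and Lemma B.1(1) gives

$$\big(\mathbb E|h(x)-h(y)|^2\big)^{1/2}\le C\sqrt\Lambda\,\kappa_2\sum_{j=1}^J\frac{r_jD_j(x,y)}w\le C\Lambda^{3/2}\kappa_2T\big(|x-y|+1/\kappa\big).$$

By Lemma B.1(4) with $j=0$, there are at most $e^{Cm\Lambda}$ pairs of leaves. Apply the chi-square tail bound and a union bound over these pairs. With probability at least $3/4$, no distance $|h(x)-h(y)|$ exceeds its root mean square by more than a factor $C\sqrt\Lambda$. On this event, the second inequality of (2) holds on all of $G$ with $\Gamma=\Lambda^C$.

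**Lower bound on distances.** Call $x\in G$ *regular* if

$$\Big|\frac{|h(x)-h_j(x)|}{a_j(x)}-1\Big|\le\eta\quad(0\le j\le J),\qquad |\xi_j(Q_j(x))|\le2\quad(1\le j\le J).$$

By (5) and chi-square concentration, a given $x$ fails to be regular with probability at most $CJe^{-c\eta^2m}\le\delta$.

For $1\le j\le J$, call $\zeta\in V_j$ a *competitor* of $x$ if

$$|Q_{j-1}(x)-\zeta^-|\le w<|Q_j(x)-\zeta| .$$

This condition does not involve the fields. Say that $x$ *collides* with a competitor $\zeta$ if $x$ is regular, $|\xi_j(\zeta)|\le2$, and

$$|h(x)-h_j(\zeta)|\le(1+2\eta)\,a_j(\zeta).$$

**Lemma B.3.** *A given $x\in G$ collides with some competitor with probability at most $\delta$.*

*Proof.* Fix a competitor $\zeta\in V_j$. Condition on the fields $\xi_1,\dots,\xi_{j-1}$ and on the vector $\xi_j(\zeta)$, and assume $|\xi_j(\zeta)|\le2$. The conditioning determines $h_{j-1}(x)$ and $h_j(\zeta)$. Put

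$$\Xi=\frac{h(x)-h_{j-1}(x)}{a_{j-1}(x)} .$$

The conditional law of $\Xi$ is $\mathcal N\big(\varrho\,\xi_j(\zeta),(1-\varrho^2)I/m\big)$, where

$$\varrho=\frac{\beta_j(x)}{a_{j-1}(x)}\,\eta^{|Q_j(x)-\zeta|^2/w^2}\le\eta .$$

Regularity requires $|\Xi|\ge1-\eta$. On that region the conditional density is at most

$$\Big(\frac m{2\pi(1-\eta^2)}\Big)^{m/2}e^{-m(1-3\eta)^2/2}\le\Big(\frac m{2\pi e}\Big)^{m/2}e^{4\eta m}.$$

A collision also requires $\Xi$ to lie in a fixed ball of radius $(1+2\eta)a_j(\zeta)/a_{j-1}(x)$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So the probability of a collision with $\zeta$ is at most

$$e^{6\eta m}\big(a_j(\zeta)/a_{j-1}(x)\big)^m .$$

Every competitor enters the sum (3) for $a_{j-1}(x)$ with $\chi=1$. Summing over competitors and levels therefore gives at most $Je^{-4\eta m}\le\delta$. ∎

Let $G'$ be the set of regular points that have no collision. The expected mass of $G\setminus G'$ is at most $2\delta$, so this mass is at most $4\delta$ with probability at least $1/2$. Fix a realization for which both this bound and the upper bound on distances hold.

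Take $x,y\in G'$. If $D_J(x,y)\le w$, then $|x-y|\le3T$. Otherwise, let $j$ be the first level with $D_j(x,y)>w$. Then $|x-y|\le3r_{j-1}=6r_j$, and $Q_j(y)$ is a competitor of $x$. Since $y$ is regular and $x$ has no collision,

$$|h(x)-h(y)|\ge|h(x)-h_j(y)|-|h(y)-h_j(y)|\ge\eta\,a_j(y)\ge\frac{|x-y|}{6\Lambda}.$$

This proves the first inequality of (2) with $\Gamma=\Lambda^C$, and completes the proof of Theorem 5.3. ∎

### B.5 Proof of Theorem 5.1(a)

Let $E$ be the Borel set of points $x\in\operatorname{supp}\mu$ with $A_\theta(x)\le\log\kappa$.

**Lemma B.4.** *Let $3\sqrt\Lambda\,\varepsilon\le r\le\rho$. Every $r$-separated set $P\subseteq E$ of diameter at most $\rho$ satisfies $|P|\le(10\sqrt\Lambda\,\kappa\rho/r)^m$.*

*Proof.* We may assume $|P|\ge2$ and $\rho\le R$. The noise levels

$$\sigma_1=\frac r{3\sqrt{\Lambda m}},\qquad\sigma_2=\frac\rho{\sqrt m}$$

then lie in $\mathcal W$. Let $\pi$ be uniform on $P$. The denoiser $\hat x_\theta$ cannot beat the Bayes estimator for $\pi$, so $\mathrm{mmse}_\pi(\sigma)\le\sigma^2\,\mathbb E_\pi k_\theta(X,\sigma)$. By (F1) and (F3),

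$$I_\pi(\sigma_1)\le I_\pi(\sigma_2)+\mathbb E_\pi\int_{\sigma_1}^{\sigma_2}k_\theta(X,\sigma)\frac{d\sigma}\sigma\le\frac m2+m\log\frac{\kappa\sigma_2}{\sigma_1}=:\alpha .$$

Note that $\alpha\le m(\Lambda-3/2)$. Since $r^2/(8\sigma_1^2)\ge m\Lambda$, (F4) gives

$$e^{-\alpha}\le|P|^{-1}+e^{-m\Lambda}.$$

Hence $|P|\le2e^\alpha\le(6\sqrt{e\Lambda}\,\kappa\rho/r)^m$. ∎

Rescale $E$ by the factor $(3\sqrt\Lambda\,\varepsilon)^{-1}$. By the lemma, the rescaled set satisfies the hypotheses of Theorem 5.3 with $10\sqrt\Lambda\,\kappa$ in place of $\kappa$ and $2\Lambda$ in place of $\Lambda$. Apply that theorem to the rescaled restriction of $\mu$ to $E$, and scale back. The extra factors are absorbed into $\Gamma$. ∎

### B.6 Proof of Theorem 5.1(b)

We may assume $\mathrm{Lip}(f)\le1$ and $\mathrm{Lip}(g)\le\kappa$, by rescaling the latent space, or by taking $g$ constant if $f$ is constant. Let $B$ be the set of points of $\operatorname{supp}\mu$ with error at most $\varepsilon$.

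**Lemma B.5.** *There is a universal constant $C_1$ such that, for every probability measure $\pi$ on $B$ and all $\varepsilon/\sqrt m\le\sigma_1\le\sigma_2$,*

$$I_\pi(\sigma_1)-I_\pi(\sigma_2)\le m\big(\log(\kappa\sigma_2/\sigma_1)+C_1\log\Lambda\big).$$

*Proof.* Take $X\sim\pi$ and $Y_1=X+\sigma_1Z$. Obtain $Y_2$, at noise level $\sigma_2$, by adding independent noise to $Y_1$. Let $U=f(X)+(\sigma_1/\kappa)W$, where $W$ is an independent standard Gaussian vector in $\mathbb R^m$. The chain rule gives

$$I_\pi(\sigma_1)-I_\pi(\sigma_2)=I(X;Y_1\mid Y_2)\le I(X;U\mid Y_2)+I(X;Y_1\mid U).$$

We have $\mathbb E|X-g(U)|^2\le2\varepsilon^2+2m\sigma_1^2\le4m\sigma_1^2$. Also, $f(\hat x_\pi(Y_2,\sigma_2))$ estimates $f(X)$ with mean squared error at most $\mathrm{mmse}_\pi(\sigma_2)$. Applying (F3) to both terms,

$$I_\pi(\sigma_1)-I_\pi(\sigma_2)\le\frac m2\log\Big(1+\frac{\kappa^2\,\mathrm{mmse}_\pi(\sigma_2)}{m\sigma_1^2}\Big)+2m. \tag{6}$$

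Since $\mathrm{mmse}_\pi\le R^2$, the right side is always at most $Cm\Lambda$. By (F1), it follows that

$$\frac{3\,\mathrm{mmse}_\pi(\sigma_2)}{8\sigma_2^2}\le I_\pi(\sigma_2)-I_\pi(2\sigma_2)\le Cm\Lambda .$$

Substituting this bound into (6) proves the lemma. ∎

Form a grid from the points $2^j\varepsilon/\sqrt m$ that lie in $\mathcal W$, together with $R/\sqrt m$. There are at most $N=4\Lambda^2$ pairs of grid points. Put

$$t=\frac2m\Big(\frac{\mathcal E}\delta+\log\frac N\delta\Big),\qquad B^*=\big\{x\in B:\ A_\theta(x)>\log\kappa+C_1\log\Lambda+2+t\big\}.$$

It suffices to show that $\mu(B^*)\le\delta$.

The integrand in the definition of $A_\theta$ is at least $-1$. Enlarging an interval to the nearest grid points therefore lowers the integral by at most $2\log2$. So we can partition $B^*$ into at most $N$ Borel sets $B_i$, each with a grid pair $\sigma_1\le\sigma_2$ such that

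$$\int_{\sigma_1}^{\sigma_2}k_\theta(x,\sigma)\frac{d\sigma}\sigma>m\big(\log(\kappa\sigma_2/\sigma_1)+C_1\log\Lambda+t\big)\qquad(x\in B_i). \tag{7}$$

Suppose that $p_i=\mu(B_i)>0$. Let $\pi=\mu(\cdot\mid B_i)$, so that $\mathrm{KL}(\pi\|\mu)=\log(1/p_i)$. Let $\mathcal E_i$ be the contribution of the event $\{X\in B_i\}$ to $\mathcal E$. By orthogonality of conditional expectation under $\pi$,

$$\mathbb E_\pi|\hat x_\theta-X|^2\le\mathrm{mmse}_\pi(\sigma)+2\,\mathbb E_\pi|\hat x_\theta-\hat x_\mu|^2+2\,\mathbb E_\pi|\hat x_\mu-\hat x_\pi|^2,$$

where all denoisers are evaluated at $(Y_\sigma,\sigma)$.

Integrate this inequality against $\sigma^{-3}d\sigma$ over $[\sigma_1,\sigma_2]$. The first term on the right is bounded by (F1) and Lemma B.5. The second contributes at most $2\mathcal E_i/p_i$, because $\hat x_\mu(y,\sigma)=y+\sigma^2\nabla\log p_\sigma(y)$. The third is bounded by (F2). Comparing with (7) gives

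$$mt<2\mathcal E_i/p_i+2\log(1/p_i).$$

Multiply by $p_i$ and sum over $i$. With $p=\mu(B^*)$, concavity of the logarithm gives

$$mt<2\mathcal E/p+2\log(N/p).$$

If $p>\delta$, this contradicts the definition of $t$. ∎

### B.7 Proof of Corollary 5.2

For (i), we have $A_\theta=0$ outside a set of mass $\delta$. Apply Theorem 5.1(a) with $\kappa=1$.

For (ii), a set of mass greater than $\delta$ has both error at most $\varepsilon$ and $A_\theta\ge(k/m-1)\log H$. Theorem 5.1(b) then gives $(k/m-1)\log H\le\log\kappa+C\log(\Lambda/\delta)$. ∎

### B.8 Proof of Proposition 7.1

Take orthonormal vectors $e_v$ indexed by the nonempty words of length at most $J$ over an alphabet of $2^m$ letters. Let $\mu$ be uniform on the points

$$x_v=\sum_{j=1}^J2^{-j}e_{v_1\dots v_j},$$

where $v$ has length $J$. If two words first differ at position $j$, the squared distance between their points lies in $[2\cdot4^{-j},\ 3\cdot4^{-j}]$. In particular the diameter is at most $1$.

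*The area is bounded.* By symmetry, the profile of the exact score is the same at every data point. By (F1), its integral over $[\sigma_1,\sigma_2]$ against $d\sigma/\sigma$ is $I_\mu(\sigma_1)-I_\mu(\sigma_2)$.

Let $\sigma=2^{-j}/\sqrt m$ with $0\le j\le J$. Revealing the first $j$ letters and using (F3) gives $I_\mu(\sigma)\le jm\log2+m$. Splitting according to the length of the common prefix gives

$$\mathbb E\,e^{-|X-X'|^2/(8\sigma^2)}\le2^{-jm}\Big(1+\sum_{i\ge1}\big(2^ie^{-4^i/16}\big)^m\Big)\le2^{-jm}C^m .$$

So (F4) gives $I_\mu(\sigma)\ge jm\log2-Cm$. By monotonicity, $|I_\mu(\sigma)+m\log(\sigma\sqrt m)|\le Cm$ throughout $\mathcal W$. The excess area is therefore at most $C$.

*The condition number is large.* Normalize so that $\mathrm{Lip}(f)\le1$ and $\mathrm{Lip}(g)\le\kappa$, with $\kappa\ge1$. Put $L=J/2$. Let $B$ be the set of data points with error at most $2^{-L}/4$, so that $\mu(B)\ge1/2$.

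For a word $v$ of length $j\le L$, let $B_v$ be the set of points of $B$ with prefix $v$. Let $U_v$ be the $\rho_j$-neighbourhood of $f(B_v)$, where $\rho_j=2^{-j}/(4\kappa)$. Points of $B$ with different prefixes of length $j$ have codes at distance at least $(\sqrt2-\tfrac12)2^{-j}/\kappa$. The sets $U_v$ at a given level are therefore disjoint.

Write $\operatorname{rad}U$ for the radius of a ball with the same volume as $U$. If $v$ has length $j-1$ and $B_v\neq\emptyset$, then $U_v$ is the $\rho_j$-neighbourhood of the union of the sets $U_{v'}$ of its children. The Brunn–Minkowski inequality gives

$$\operatorname{rad}U_v\ge\Big(\sum_{v'}(\operatorname{rad}U_{v'})^m\Big)^{1/m}+\rho_j .$$

Since $\mu(B_v)\le2^{-(j-1)m}$, we have $\rho_j\ge\mu(B_v)^{1/m}/(8\kappa)$. Induction upwards from level $L$ now shows that

$$\operatorname{rad}U_v\ge\mu(B_v)^{1/m}\,\frac{L-j}{8\kappa}$$

for every word $v$ of length $j$. At the root, the left side is at most $2$ and the right side is at least $L/(16\kappa)$. Hence $\kappa\ge J/64$. ∎
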